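\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\ea}{\mathsf{a}}
\newcommand{\ec}{\mathsf{c}}
\newcommand{\ee}{\mathsf{e}}
\newcommand{\eg}{\mathsf{g}}
\newcommand{\eo}{\mathsf{o}}
\newcommand{\ep}{\mathsf{p}}
\newcommand{\er}{\mathsf{r}}
\newcommand{\eu}{\mathsf{u}}
\newcommand{\ez}{\mathsf{z}}

\title{\bf Supervisors of Multi-Agent Discrete-Event Systems with Partial Observation Can Need Doubly Exponentially Many States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we study how much memory is needed to supervise $n$ partially observed agents. The agents are copies of fixed templates and share no events, and the specification is a fixed prefix-closed regular language over the relabeled events. An argument of Liu, Komenda, and Li shows that the supremal relatively observable behavior can be enforced with constant memory if three conditions hold for all numbers of agents: relabeling observation consistency (ROC), its local companion, and exactness of the relabeled plant. We determine the worst-case growth for every subset of these conditions. The number of bits is linear in $n$ if only the local condition is dropped, polynomial of arbitrarily high degree if ROC is kept and exactness is dropped, and exponential if ROC is dropped. The last case, which means doubly exponentially many states, occurs already for two-state agents and a four-state specification. We also construct a fixed system in which a certain event can be allowed safely for every $n$, but every safe supervisor that ever allows it has doubly exponentially many states.
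\end{abstract}

\section{Introduction}\label{intro}

Production lines and vehicle fleets contain many copies of a few devices, and the number of copies changes during operation. In a multi-agent discrete-event system (DES) each kind of device is described by a template, and a relabeling map forgets which copy executed an event. When the specification refers only to relabeled events, one hopes for a \emph{scalable} supervisor, whose size does not depend on the number $n$ of agents.

Systems of isomorphic components are studied in \cite{RL06}. In \cite{LCL19} scalable supervisors are built under complete observation from a relabeled plant ${\bf M}$ with a fixed number of agents. In \cite{LKL} Liu, Komenda, and Li carry this design over to partial observation. Their benchmark is the supremal relatively observable sublanguage \cite{CZW15}. To compare with it they use a safety condition on ${\bf M}$, relabeling observation consistency (ROC), and a local companion condition (LROC). In \cite{M26a,M26b} Masopust settles the complexity of verifying ROC and LROC for a given plant. He also shows that, contrary to a proposition of \cite{LKL}, ROC can fail when the agents share no events. These works do not say how large a supervisor must be when a condition fails.

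Partial observation can force a supervisor to be exponentially larger than the plant \cite{T89}. In \cite{R07} such a bound is given for diagnosers of succinctly represented systems. In \cite{MY19} several observational properties of modular systems are proved EXPSPACE-complete. These constructions use systems designed anew for each instance. Moreover, the hardness in \cite{MY19} needs shared unobservable events, since otherwise the observer of the plant is the product of the local observers. In our setting the plant has such a product observer, with $O(n)$ bits. The agents of a group are identical, and only their number varies.

This work shows how far the scalability result of \cite{LKL} can be extended. We consider agents without shared events and a fixed relabeled specification. Besides ROC and LROC we use \emph{template exactness} (TE), which says that ${\bf M}$ generates the relabeled behavior of all larger plants. Table~\ref{tab} gives the number of bits needed to enforce the benchmark.

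\begin{table}[h]
\centering
\begin{tabular}{lcc}
\hline
Conditions assumed for all $n$ & Every system & Some one-group system\\
\hline
ROC, LROC, TE & $O(1)$ \ (argument of \cite{LKL}) & \\
ROC, TE & $O(n)$ & $\Omega(n)$\\
ROC, with or without LROC & $O(n^{m})$ & $\Omega(n^{m-3})$, each $m\ge4$\\
any subset of $\{$LROC, TE$\}$ & $O(m^{n})$ & $\Omega(m^n/\sqrt n)$, each $m\ge2$\\
\hline
\end{tabular}
\caption{Memory in bits; $m$ is the total number of template states.}
\label{tab}
\end{table}

Firstly, without ROC the trivial bound, given by the subset construction on the whole plant, is attained up to a factor $O(\sqrt n)$ in the number of bits. Secondly, giving up maximal permissiveness does not always help. In one fixed system, every safe supervisor that ever allows a designated event has more than $2^{2^n-1}/5^n$ states. Thirdly, ROC alone excludes this growth. The reason is that the optimal control decision depends only on estimates that follow one agent at a time. Finally, TE is stronger than the safety condition of \cite{LKL}, and the stronger form is needed: the example for the third row satisfies that safety condition together with ROC and LROC.

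Section~\ref{pre} fixes the model. Section~\ref{upper} states the bounds and proves the upper ones. Section~\ref{noroc} contains the two doubly exponential examples. Section~\ref{other} shows the cost of dropping TE or LROC, and Section~\ref{concl} concludes.

\section{Preliminaries}\label{pre}

A \emph{generator} is a finite deterministic automaton with a partial transition function. Its language is the prefix-closed set of strings that can be read from the initial state.

Let ${\bf H}_1,\dots,{\bf H}_l$ be generators, called \emph{templates}, over pairwise disjoint alphabets with union $T=T_o\mathbin{\dot\cup}T_{uo}$. Let $m$ be their total number of states. A \emph{population} $(n_1,\dots,n_l)$ of nonnegative integers prescribes how many copies of each template are present. The copies are the \emph{agents}, numbered $1,\dots,n$, where $n=n_1+\dots+n_l$. Agent $j$ has its own copy $\tau^{(j)}$ of each event $\tau$ of its template, and $\tau^{(j)}$ is observable if and only if $\tau\in T_o$. These events form the alphabet $\Sigma=\Sigma_o\mathbin{\dot\cup}\Sigma_{uo}$.

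The \emph{relabeling} $R:\Sigma^*\to T^*$ is the morphism with $R(\tau^{(j)})=\tau$. We call $\tau$ the \emph{label} of $\tau^{(j)}$. The projections $P:\Sigma^*\to\Sigma_o^*$ and $P_R:T^*\to T_o^*$ erase the unobservable events. The plant ${\bf G}$ is the synchronous product of the agents. Thus $L=L({\bf G})$ consists of all interleavings of their strings.

Let $E\subseteq\Sigma^*$ be a nonempty prefix-closed specification. Put $C=E\cap L$ and $C_x=\{s\in C\mid P(s)=x\}$. A prefix-closed language $K'\subseteq C$ is \emph{relatively observable} with respect to $C$ and $L$ if, for all $s,s'\in\Sigma^*$ and $\sigma\in\Sigma$,
\begin{equation}\label{eq:ro}
s\sigma\in K',\quad s'\in C,\quad P(s)=P(s'),\quad s'\sigma\in L\quad\Longrightarrow\quad s'\sigma\in K'.
\end{equation}
The language $\{\eps\}$ has this property, and unions preserve it. Hence there is a largest such language, which we denote by $K$. It is regular when $C$ and $L$ are regular \cite{CZW15}. It is the behavior of the monolithic supervisor of \cite{LKL}. As there, every event is controllable unless stated otherwise.

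A generator ${\bf S}$ over $\Sigma$ is a \emph{safe} supervisor if $L({\bf S})\cap L\subseteq K$, which is the notion of safety in \cite{LKL}. It is \emph{exact} if $L({\bf S})\cap L=K$. Our lower bounds hold for all such generators, even those that change state on unobservable events.

\begin{remark}\label{rem:classical}
Consider a conventional supervisor that sees only $P(s)$, disables only observable events, and keeps the plant within $E$. Its closed-loop language has the form $L\cap P^{-1}(D)$ with $D$ prefix-closed. Such a language satisfies \eqref{eq:ro}, so the supervisor is safe in the above sense.
\end{remark}

We use the following form of the Myhill--Nerode argument.

\begin{lemma}\label{lem:nerode}
Let $A$ be a finite set, and let $h_V$ $(V\subseteq A)$ and $w_v$ $(v\in A)$ be strings. Suppose that $h_Vw_v\in L$ for all $V$ and $v$, and that $h_Vw_v\in K$ if and only if $v\notin V$. Then every exact supervisor has at least $2^{|A|}-1$ states.
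\end{lemma}
\begin{proof}
Complete an exact supervisor ${\bf S}$ with one rejecting sink. If $v$ belongs to exactly one of $V$ and $V'$, then exactly one of $h_Vw_v$ and $h_{V'}w_v$ is in $L({\bf S})$. So the $2^{|A|}$ strings $h_V$ lead to distinct states.
\end{proof}

\section{Supervisor Memory under Partial Observation}\label{upper}

The following assumptions hold throughout.

\smallskip
\noindent (A1) The templates are fixed and, as described above, no two agents share an event.

\noindent (A2) $E=R^{-1}(F)$, where $F\subseteq T^*$ is the language of a fixed generator with $f$ states.
\smallskip

\noindent They imply the assumptions of prefix-closedness, normality, and disjoint alphabets within groups made in \cite{LKL}. A \emph{system} consists of the templates and $F$. Its \emph{memory} $\mu(n)$ is the base-two logarithm of the least number of states of an exact supervisor, maximized over the populations with $n$ agents.

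We consider three conditions, each required for every population. The first two are from \cite{LKL}.

\smallskip
\noindent (ROC) If $s\in L$, $t'\in R(L)$, and $P_R(R(s))=P_R(t')$, then some $s'\in L$ has $R(s')=t'$ and $P(s')=P(s)$.

\noindent (LROC) If $b,b'\in\Sigma_{uo}$ have the same label, $sb\in L$, $s'b'\in L$, and $P(s)=P(s')$, then $s'b\in L$.

\noindent (TE) For some $k$ independent of the population, $R(L)$ is unchanged when each $n_i$ is replaced by $\min(n_i,k)$.
\smallskip

\noindent Let ${\bf M}$ be the relabeled plant with $k$ agents per group. The safety condition of \cite{LKL} asks that $L({\bf M})$ satisfy \eqref{eq:ro} with respect to $R(C)$, $R(L)$, and $P_R$. If TE holds and all $n_i\ge k$, then $L({\bf M})=R(L)$ and this condition is automatic.

\begin{theorem}\label{thm:main}
Suppose that (A1) and (A2) hold.
\begin{itemize}
\item[(i)] Under ROC, LROC, and TE, $\mu(n)=O(1)$.
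\item[(ii)] Under ROC and TE, $\mu(n)=O(n)$. Some system satisfying ROC and TE has $\mu(n)=\Omega(n)$.
\item[(iii)] Under ROC, $\mu(n)\le mfn^m$. For every $m\ge4$, some system satisfying ROC and LROC has $\mu(n)=\Omega(n^{m-3})$.
\item[(iv)] Always $\mu(n)\le fm^n$. For every $m\ge2$, some system satisfying LROC and TE, with $f=4$, has $\mu(n)=\Omega(m^n/\sqrt n)$.
\end{itemize}
The systems in the lower bounds have a single template.
\end{theorem}

The lower bounds in (iv), (iii), and (ii) are Theorems~\ref{thm:reset}, \ref{thm:poly}, and~\ref{thm:linear}. The rest of this section proves the upper bounds.

\subsection{Exact supervisory control from one-agent estimates}

The \emph{tail} of a string $s$ is its longest suffix in $\Sigma_{uo}^*$. Let $U(s)\subseteq T_{uo}$ be the set of labels in the tail. For $x\in\Sigma_o^*$ put
\[
\Gamma(x)=\{\sigma\in\Sigma\mid s\sigma\in K\text{ for some $s$ with }P(s)=x\}.
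\]
Relative observability of $K$ then reads
\begin{equation}\label{eq:gamma}
s\in C_x,\quad \sigma\in\Gamma(x),\quad s\sigma\in L\quad\Longrightarrow\quad s\sigma\in K .
\end{equation}
Part (c) of the next lemma says that $K$ treats alike all agents that can execute a given unobservable event.

\begin{lemma}\label{lem:basic}
\begin{itemize}
\item[(a)] A string $s\in L$ is in $K$ if and only if $\sigma\in\Gamma(P(s'))$ for every prefix $s'\sigma$ of $s$.
\item[(b)] If $x\in P(K)$, then every $s\in C_x$ with empty tail is in $K$.
\item[(c)] Let $\tau\in T_{uo}$, $\tau^{(i)}\in\Gamma(x)$, $s\in K\cap C_x$, and $s\tau^{(j)}\in L$. Then $s\tau^{(j)}\in K$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) Necessity holds since $K$ is prefix-closed. Sufficiency follows from \eqref{eq:gamma} by induction on the length, since $\eps\in K\subseteq C$.

(b) Either $s=\eps$, or $s=s'\sigma$ with $\sigma$ observable. In the second case $x\in P(K)$ gives $\sigma\in\Gamma(P(s'))$, and \eqref{eq:gamma} applies.

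(c) By \eqref{eq:gamma} we may assume $i\ne j$. Choose $s'$ with $P(s')=x$ and $s'\tau^{(i)}\in K$. Write $x=\sigma_1\cdots\sigma_r$ and
\[
s=y_0\sigma_1y_1\cdots\sigma_ry_r,\qquad s'=y'_0\sigma_1y'_1\cdots\sigma_ry'_r,\qquad y_h,y'_h\in\Sigma_{uo}^*.
\]
Form $s''$ from $s$ by deleting the events of agent $i$ from each $y_h$ and appending to it the events of agent $i$ in $y'_h$. In $s''$ agent $i$ behaves as in $s'$, and the other agents behave as in $s$. Hence $s''\tau^{(i)}$ and $s''\tau^{(j)}\tau^{(i)}$ are in $L$.

Every letter of $s''$ occurs after the same observation in $s$ or in $s'$. So $s''\in K$ by (a), and $s''\tau^{(i)}\in K\subseteq E$ by \eqref{eq:gamma}. The string $s''\tau^{(j)}$ has the same relabeling, so it is in $C_x$ by (A2). Applying \eqref{eq:gamma} to it gives $s''\tau^{(j)}\tau^{(i)}\in K$. Thus $s''\tau^{(j)}\in K$ and $\tau^{(j)}\in\Gamma(x)$. Finally $s\tau^{(j)}\in K$ by \eqref{eq:gamma}.
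\end{proof}

The control decision after an observation $x$ is computed in steps (P1)--(P3).

\smallskip
\noindent (P1) For each agent $j$ form the \emph{estimate} $Y_j(x)$. It is the set of triples $(q,p,U(s))$ with $s\in C_x$, where $q$ is the state of agent $j$ after $s$, and $p$ is the state of the generator of $F$ after $R(s)$.

\noindent (P2) For $B\subseteq T_{uo}$ put
\[
\gamma_B(x)=\{\sigma\in\Sigma\mid \text{every $s\in C_x$ with $s\sigma\in L$ has $s\sigma\in E$ and $U(s)\subseteq B$}\}.
\]
Call $B$ \emph{closed} if $\sigma\in\gamma_B(x)$ whenever $R(\sigma)\in B$ and some $s\in C_x$ has $U(s)\subseteq B$ and $s\sigma\in L$.

\noindent (P3) Enable the union $\gamma(x)$ of the sets $\gamma_B(x)$ over all closed $B$.
\smallskip

For $\sigma=\tau^{(j)}$, we have $s\sigma\in L$ if and only if $\tau$ is defined at $q$, and $s\sigma\in E$ if and only if $\tau$ is defined at $p$. Hence (P2) and (P3) use only $Y_1(x),\dots,Y_n(x)$. They do not need the joint state of any two agents.

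\begin{proposition}\label{prop:decision}
Let $s\in K$, $x=P(s)$, and $s\sigma\in L$. Then $s\sigma\in K$ if and only if $\sigma\in\gamma(x)$.
\end{proposition}
\begin{proof}
Let $B$ be closed, and put
\[
K'=K\cup\{s'\sigma'\in L\mid s'\in C_x,\ \sigma'\in\gamma_B(x)\}.
\]
By construction $K'\subseteq C$ and $K'$ satisfies \eqref{eq:ro}. To see that $K'$ is prefix-closed, take an added string $s'\sigma'$ and write $s'=s_0y$ with tail $y$. Then $U(s')\subseteq B$, and $s_0\in K$ by Lemma~\ref{lem:basic}(b). For every prefix $y'b$ of $y$, closedness gives $b\in\gamma_B(x)$, so $s_0y'b\in K'$. Thus $K'=K$ by maximality, which proves the ``if'' part.

For the converse take $B=R(\Gamma(x)\cap\Sigma_{uo})$. Let $\sigma'\in\Gamma(x)$, $s'\in C_x$, and $s'\sigma'\in L$. Then $s'\sigma'\in K$ by \eqref{eq:gamma}. So $s'\sigma'\in E$, and all letters in the tail of $s'$ are in $\Gamma(x)$. This shows $\Gamma(x)\subseteq\gamma_B(x)$.

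It remains to show that $B$ is closed. Let $s'=s_0y\in C_x$ have tail $y$, and let $U(s')\subseteq B$, $R(\sigma')\in B$, and $s'\sigma'\in L$. We have $s_0\in K$ by Lemma~\ref{lem:basic}(b). Applying Lemma~\ref{lem:basic}(c) to the letters of $y\sigma'$ in turn gives $s'\sigma'\in K$. Hence $\sigma'\in\Gamma(x)\subseteq\gamma_B(x)$.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:main}]
Call a complete deterministic automaton over $\Sigma_o$ a \emph{tracker} if its state after any $x\in P(L)$ determines all $Y_j(x)$. A tracker yields a generator on the same states: in the state reached by $x\in P(L)$, keep the observable transitions in $\gamma(x)$ and add self-loops for the unobservable events in $\gamma(x)$. This generator is exact, by Proposition~\ref{prop:decision} and induction on the length of strings.

(iv) Record the set of pairs (plant state, state of $F$) reached by the strings of $C_x$ with empty tail. The unobservable paths from this set determine all $Y_j(x)$, and also the corresponding set for each $x\sigma$ with $\sigma\in\Sigma_o$. This is a tracker with at most $fm^n$ bits.

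(ii) and (iii) Fix an agent $j$. Let $L^{-j}$ be the plant language without this agent. Let $N_j$ be a nondeterministic automaton, with all states accepting, for $R(L^{-j})$. Let $\rho_j$ be the morphism that keeps the events of agent $j$ and relabels all others. Let $A_j$ be the automaton that interleaves agent $j$ with $N_j$ and runs the generator of $F$ on the labels. It has at most $mf|N_j|$ states. We claim that for $x\in P(L)$,
\begin{equation}\label{eq:view}
\rho_j(C_x)=\{\omega\in L(A_j)\mid\text{the observable part of $\omega$ is }\rho_j(x)\}.
\end{equation}
The inclusion $\subseteq$ is immediate. Let $\omega$ belong to the right-hand side, and let $t'\in R(L^{-j})$ be its subsequence of letters in $T$. Deleting the events of agent $j$ from $x$ gives $x'\in P(L^{-j})$ with $R(x')=P_R(t')$. By ROC for the population without $j$, some $s'\in L^{-j}$ has $R(s')=t'$ and $P(s')=x'$. Substituting $s'$ for $t'$ in $\omega$, letter by letter, gives $s\in C_x$ with $\rho_j(s)=\omega$. This proves \eqref{eq:view}.

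The triple that $s$ contributes to $Y_j(x)$ depends only on $\rho_j(s)$. So the subset construction of part (iv), applied to $A_j$, determines $Y_j(x)$. The product of these $n$ constructions is a tracker with at most $mf\sum_j|N_j|$ bits.

For $N_j$ we can take the automaton that counts the agents in each template state. Each of the $m$ counts lies in $\{0,\dots,n-1\}$ and their sum is $n-1$, so $|N_j|\le n^{m-1}$. This gives (iii). Under TE it suffices to count for at most $k$ agents per group, so $|N_j|\le(k+1)^m$. This gives (ii).

(i) We recall the argument of \cite[Theorems 2 and 7]{LKL}. Let $\hat K$ be the largest prefix-closed sublanguage of $R(C)=F\cap R(L)$ that is relatively observable with respect to $R(C)$ and $R(L)$. The language $R^{-1}(\hat K)\cap L$ satisfies \eqref{eq:ro}, so it is contained in $K$.

Conversely, let $sb\in K$, $t'\in R(C)$, $t'R(b)\in R(L)$, and $P_R(t')=P_R(R(s))$. ROC gives $s'b'\in L$ with $R(s'b')=t'R(b)$ and $P(s'b')=P(sb)$. Then $s'\in C$ and $P(s')=P(s)$. If $b$ is observable, then $b'=b$. Otherwise LROC gives $s'b\in L$. In both cases $s'b\in K$. So $R(K)$ is relatively observable, and $K=R^{-1}(\hat K)\cap L$. Under TE only finitely many languages $\hat K$ arise, and they are regular. Inverse relabeling does not change the number of states.
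\end{proof}

\section{Doubly Exponential Supervisors without ROC}\label{noroc}

Three of our examples use one template with an observable event $\eg$ that is a self-loop at every state. Given a regular language $W\subseteq T^*$ and a string $\pi\in(T_o\setminus\{\eg\})^*$, let
\[
F(W,\pi)=\{t\in T^*\mid \text{one of $t,\pi$ is a prefix of the other, and $t$ has no prefix in $W\eg$}\}.
\]
This language is regular and prefix-closed. It prescribes the opening $\pi$ and then only forbids $\eg$ after the strings of $W$. In this section $\pi=\eps$. Call an observation $x$ \emph{clear} if no $s\in C_x$ has $R(s)\in W$.

\begin{lemma}\label{lem:guard}
For $F=F(W,\pi)$, the language $K$ consists of the strings $s\in C$ such that $P(s')$ is clear for every prefix $s'\eg^{(j)}$ of $s$.
\end{lemma}
\begin{proof}
Let $K'$ be the language described. If $s'\eg^{(j)}\in K$ and $s''\in C_{P(s')}$, then $s''\eg^{(j)}\in L$. Hence $s''\eg^{(j)}\in K\subseteq E$ and $R(s'')\notin W$. So $K\subseteq K'$.

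The language $K'$ is prefix-closed, and whether a string of $C$ lies in it depends only on its observation. Let $s\sigma\in K'$, $s'\in C$, $P(s')=P(s)$, and $s'\sigma\in L$. To verify \eqref{eq:ro} it suffices to show $s'\sigma\in E$. If $|P(s)|<|\pi|$, then neither $s$ nor $s'$ has an unobservable event, so $s'=s$. Otherwise $\pi$ is a prefix of $R(s')$, and only $R(\sigma)=\eg$ could cause a violation. In that case $P(s')$ is clear, so $R(s')\notin W$. Hence $K'\subseteq K$.
\end{proof}

In particular, let $s\in C$ contain no $\eg$-event and let $\pi$ be a prefix of $R(s)$. Then $s\eg^{(j)}\in K$ if and only if $P(s)$ is clear.

\subsection{Maximally permissive supervisors}

\begin{example}[Counters with a silent reset]\label{ex:reset}
Let $m\ge2$. The template has state set $\mathbb Z_m$, initial state $0$, and the following events.
\begin{itemize}
\item For each nonzero $c\in\mathbb Z_m$, the observable event $\ea_c$ adds $c$ to the state.
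\item The observable event $\ez$ is a self-loop at $0$ and is undefined elsewhere.
\item The observable event $\eg$ is a self-loop at every state.
\item The unobservable event $\eu$ takes every state to $0$.
\end{itemize}
Let $W$ consist of the strings in which no $\ea$-event lies between two occurrences of $\eu$, and let $F=F(W,\eps)$. Thus $\eg$ must be preceded by a subsequence $\eu\,\ea_c\,\eu$ for some $c$, and $F$ has a four-state generator. The supervisor may allow $\eg$ only when the observation cannot be explained by a single burst of resets.
\end{example}

\begin{theorem}\label{thm:reset}
The system of Example~\ref{ex:reset} satisfies LROC, and TE with $k=2$. For $2\le r\le n$, every exact supervisor for $n$ agents has at least $2^{\binom nr(m-1)^r}-1$ states. Consequently $\mu(n)=\Omega(m^n/\sqrt n)$.
\end{theorem}
\begin{proof}
LROC holds because $\eu$ is defined at every state. For $n\ge2$ we have $R(L)=T^*$: give every $\ez$ to agent $2$ and all other events to agent $1$. So TE holds.

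The \emph{nominal vector} of a string is the element of $\mathbb Z_m^n$ obtained by performing its additions and ignoring its resets. It depends only on the observation. Let $A$ be the set of vectors with exactly $r$ nonzero entries. For $v\in A$ let $J(v)$ be its support, and put
\[
h_V=\prod_{v\in V}\Bigl(\prod_{j\in J(v)}\ea^{(j)}_{v_j}\prod_{j\in J(v)}\ea^{(j)}_{-v_j}\Bigr),
\qquad
w_v=\Bigl(\prod_{j\in J(v)}\ea^{(j)}_{v_j}\eu^{(j)}\ez^{(j)}\ea^{(j)}_{-v_j}\Bigr)\eg^{(1)} .
\]
Here and below, products are concatenations in any fixed order. Each $\ez^{(j)}$ directly follows a reset of agent $j$, so $h_Vw_v\in L$. Let $x$ be the observation of $h_Vw_v$ before the final event. Since $r\ge2$, the nominal vectors along $x$ with at least $r$ nonzero entries are exactly the elements of $V$. We show that $x$ is clear if and only if $v\notin V$.

Let $v\in V$. Insert into $x$ one reset of each agent of $J(v)$ at the point of $h_V$ where the nominal vector is $v$. From then on the plant state is the nominal vector minus $v$, so every $\ez^{(j)}$ is possible. The resulting string is in $C_x$ and its relabeling is in $W$.

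Conversely, let $s\in C_x$ and $R(s)\in W$. When $\ez^{(j)}$ occurs, the nominal state of agent $j\in J(v)$ is $v_j\ne0$, so this agent has been reset earlier. Since $R(s)\in W$, all resets occur at the same nominal vector $y$. The state of agent $j$ at $\ez^{(j)}$ is therefore $v_j-y_j$, which must be $0$. Thus $y$ agrees with $v$ on $J(v)$ and has at least $r$ nonzero entries. Hence $y\in V$, so $y$ has exactly $r$ nonzero entries, and $v=y\in V$.

Lemmas~\ref{lem:guard} and~\ref{lem:nerode} now give the bound on the states. The numbers $\binom nr(m-1)^r/m^n$ form a binomial distribution with mean at least $n/2$ and variance at most $n/4$. By Chebyshev's inequality, some $r$ within $\sqrt n$ of the mean has probability at least $3/(8\sqrt n+4)$. For large $n$ this $r$ is at least $2$.
\end{proof}

For $m=2$ each agent is a toggle switch. Forty switches then need about $\binom{40}{20}>10^{11}$ bits of supervisor memory.

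\subsection{Safe supervisors}

Theorem~\ref{thm:reset} concerns exact supervisors. In the next example it is already expensive to allow $\eg$ even once. As in the reduction of Meyer and Stockmeyer \cite{MS72}, also used in \cite{MY19}, the language $W$ lists the ways in which a string can fail to be an intended computation. The computation is a binary counter on subsets, a familiar device in lower bounds for nondeterministic automata. The additional difficulty is that $W$ knows neither $n$ nor the identities of the agents. It must nevertheless force all agents to be used, always in the same order.

\begin{example}[One-bit cells]\label{ex:cells}
The template has the \emph{closed} states $c_0,c_1$, the \emph{open} states $o_0,o_1$, and a state $\bot$. The subscript is the \emph{bit} of the agent, and $c_0$ is initial. For $y,y'\in\{0,1\}$ the events act as follows.
\begin{itemize}
\item The observable events $\ea_0$ and $\ea_1$ take both $c_y$ and $o_y$ to $o_y$. They are undefined at $\bot$.
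\item The observable events $\#$ and $\eg$ are self-loops at all five states.
\item The unobservable event $\eu_{yy'}$ takes $o_y$ to $c_{y'}$, and every other state to $\bot$.
\item The unobservable event $\ee$ takes $c_0$ to itself, and every other state to $\bot$.
\end{itemize}
A \emph{round} is a string $\ea_{b_1}\eu_{y_1y'_1}\cdots\ea_{b_r}\eu_{y_ry'_r}\#$ with $r\ge0$. The words $b,y,y'\in\{0,1\}^r$ are its \emph{command}, \emph{input}, and \emph{output}. We read them as binary numbers, most significant bit first. The round is a \emph{counting round} if
\[
(y<b\text{ and }y'=y)\qquad\text{or}\qquad(y=b\text{ and }y'>b)\qquad\text{or}\qquad y>b .
\]
Let $W$ consist of the strings of the following four forms.
\begin{itemize}
\item[(W0)] Zero or more counting rounds, then a string in $\{\ea_0,\ea_1\}^*$.
\item[(W1)] Zero or more rounds, a round with output in $1^*$, the event $\ee$, then a string in $T_o^*$.
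\item[(W2)] Zero or more rounds with outputs in $0^*$, a round whose input contains a $1$, then a string in $T_o^*$.
\item[(W3)] Zero or more rounds, a round with output in $1^*0^*$, a round with input not in $1^*0^*$, then a string in $T_o^*$.
\end{itemize}
The comparisons can be made bit by bit, so $W$ is regular. Let $F=F(W,\eps)$.
\end{example}

\begin{theorem}\label{thm:safe}
The system of Example~\ref{ex:cells} satisfies LROC, and TE with $k=2$. For every $n\ge1$, some string of $K$ contains a $\eg$-event. If ${\bf S}$ is safe and some string of $L({\bf S})\cap L$ contains a $\eg$-event, then ${\bf S}$ has more than $2^{2^n-1}/5^n$ states.
\end{theorem}

The proof needs two lemmas. Put $N=2^n$. For $S\subseteq\{0,\dots,N-1\}$ and an $n$-bit command $b$, let $S\cdot b$ be the set of outputs of the counting rounds with command $b$ and input in $S$.

\begin{lemma}\label{lem:count}
The least $q$ such that $\{0\}\cdot b^1\cdots b^q=\emptyset$ for some $n$-bit commands $b^1,\dots,b^q$ is $2^{N-1}$.
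\end{lemma}
\begin{proof}
Put $\Phi(S)=\sum_{y\in S}2^{N-1-y}$. Then $\Phi(\{0\})=2^{N-1}$, and $\Phi(S)=0$ only for $S=\emptyset$. Let $S\neq\emptyset$. If $b>\max S$, then $S\cdot b=S$. If $b<\max S$, then $S\cdot b=\{0,\dots,N-1\}$. In these cases $\Phi$ does not decrease. If $b=\max S$, then $S\cdot b=(S\setminus\{b\})\cup\{b+1,\dots,N-1\}$, and $\Phi$ decreases by exactly $1$.
\end{proof}

An observation without $\eg$-events factors uniquely as $x=x_1\#x_2\#\cdots x_q\#x_{q+1}$, where the \emph{blocks} $x_i$ consist of $\ea$-events. We suppress the agent that executes each $\#$. For such $x$, the set $C_x$ contains every $s\in L$ with $P(s)=x$.

\begin{lemma}\label{lem:clear}
Every clear observation without $\eg$-events has $q\ge2^{N-1}$, and such an observation exists.
\end{lemma}
\begin{proof}
Let $x$ be clear. Choose $i\le q$. After each $\ea$-event in the first $i$ blocks, let the same agent execute $\eu_{yy'}$, where $y$ is its current bit and $y'$ is chosen freely. No agent enters $\bot$, so the resulting string is in $C_x$. We call it an \emph{execution with $i$ rounds}.

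We first show that each of $x_1,\dots,x_q$ lists every agent exactly once. Take the execution with $i$ rounds that writes $1$ throughout round $i$ and $0$ before it. If $x_i$ omits an agent, this agent is in $c_0$ after round $i$ and can execute $\ee$ there. This gives a string of the form (W1). If $x_i$ repeats an agent, the second visit reads $1$, which gives (W2). Both contradict clearness.

Next, the order is the same in all these blocks. Otherwise, for some $i<q$, an agent $\alpha$ precedes an agent $\beta$ in $x_i$ and follows it in $x_{i+1}$. Take an execution with $i+1$ rounds that, in round $i$, writes $1$ up to and including $\alpha$ and writes $0$ afterwards. Round $i+1$ reads $0$ at $\beta$ and later $1$ at $\alpha$. This gives (W3), again a contradiction.

The bits of the agents, in this common order, form an $n$-bit number that is initially $0$. Let $b^1,\dots,b^q$ be the commands spelled by the first $q$ blocks. If $\{0\}\cdot b^1\cdots b^q$ were nonempty, some execution with $q$ rounds would use only counting rounds and would have the form (W0). So this set is empty, and $q\ge2^{N-1}$ by Lemma~\ref{lem:count}.

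For existence, choose commands with $\{0\}\cdot b^1\cdots b^q=\emptyset$. Let $x^\star$ have $q+1$ blocks, each listing the agents in the order $1,\dots,n$, with the first $q$ blocks spelling these commands. Suppose that $s\in L$, $P(s)=x^\star$, and $R(s)\in W$. In each of the four forms, the $i$-th round of $R(s)$ corresponds to $x_i\#$, and all unobservable events precede the block $x_{q+1}$. Every agent executes an $\ea$-event in that block. Since $\bot$ cannot be left and allows no $\ea$-event, no agent ever enters $\bot$.

By induction, all agents are closed before each pair $\ea\,\eu$ of a round. Indeed, the $\ea$-event then opens exactly one agent. Only this agent can execute the following $\eu_{yy'}$ without entering $\bot$, and only if its bit is $y$. Afterwards it is closed with bit $y'$. Thus the first input is $0^n$, and every later input equals the preceding output. This excludes (W2) and (W3). In (W1) all agents are in $c_1$ when $\ee$ occurs, so one of them would enter $\bot$. In (W0) there are exactly $q$ rounds, and the last output would lie in $\{0\}\cdot b^1\cdots b^q=\emptyset$. Hence $x^\star$ is clear.
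\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:safe}]
All unobservable events are defined at every state, so LROC holds. For $n\ge2$ we have $R(L)=T^*$: give the unobservable events to agent $1$ and the observable ones to agent $2$. So TE holds. The string $x^\star$ is in $C$, and $x^\star\eg^{(1)}\in K$ by Lemma~\ref{lem:guard}.

Let ${\bf S}$ be safe, with $|{\bf S}|$ states, and let $s\eg^{(j)}$ be a shortest string of $L({\bf S})\cap L$ that contains a $\eg$-event. By minimality, the prefixes of $s$ lead to distinct states of the product of ${\bf S}$ and ${\bf G}$. So $|s|<5^n|{\bf S}|$. By safety $s\eg^{(j)}\in K$, so $P(s)$ is clear. Lemma~\ref{lem:clear} gives $|s|\ge2^{N-1}$.
\end{proof}

\begin{remark}
The construction also bounds the size of nonblocking supervisors. Delete $\bot$ and the transitions into it, make exactly the observable events controllable, and let the specification mark the strings that contain $\eg$. Lemma~\ref{lem:clear} remains true, since its executions avoid $\bot$ and $L$ only shrinks. Observable events are now always possible in the plant. Hence the supervisor that enables, among them, only the next letter of $x^\star\eg^{(1)}$ is nonblocking and keeps the plant within $E$. Every partial-observation supervisor with these two properties is safe by Remark~\ref{rem:classical} and allows some $\eg$-event. It therefore has more than $2^{2^n-1}/4^n$ states. LROC and TE are not claimed for this variant.
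\end{remark}

\section{The Cost of Dropping TE or LROC in Theorem~\ref{thm:main}}\label{other}

We first keep ROC and LROC and drop TE.

\begin{example}[Hidden colors]\label{ex:poly}
Fix $m\ge4$ and $k\ge1$, and put $d=m-2$. The template has the states $0,1,\dots,d,\bot$, and $0$ is initial.
\begin{itemize}
\item For $1\le c\le d$, the unobservable event $\eu_c$ takes $0$ to $c$ and is a self-loop at all other states.
\item For $0\le c\le d$, the observable event $\er_c$ takes $c$ to $\bot$ and is undefined elsewhere.
\item The observable events $\ep_1,\dots,\ep_d,\#,\eg$ are self-loops at every state.
\end{itemize}
Let $W$ consist of the strings in which every $\eu_c$ is immediately preceded by $\ep_c$ and no $\#$ lies between two unobservable events. Let $F=F(W,\pi)$, where $\pi$ consists of $k+1$ letters $\er_0$.
\end{example}

\begin{theorem}\label{thm:poly}
The system of Example~\ref{ex:poly} satisfies ROC and LROC. For all $n\ge k$, the relabeled plant ${\bf M}$ with $k$ agents satisfies the safety condition of \cite{LKL}. Nevertheless $\mu(n)=\Omega(n^{m-3})$.
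\end{theorem}
\begin{proof}
LROC holds because the unobservable events are defined everywhere. For ROC, let $s,s''\in L$ with $P_R(R(s))=P_R(R(s''))$. In both strings the $\er$-events are executed by pairwise distinct agents. Permute the agents in $s''$ so that its $\er$-events become those of $s$. The other observable events are self-loops everywhere, so they can be reassigned to the agents that execute them in $s$. The result is in $L$, with relabeling $R(s'')$ and observation $P(s)$.

For the safety condition, let $t\tau\in L({\bf M})$, $t'\in R(C)$, $t'\tau\in R(L)$, and $P_R(t)=P_R(t')$. The string $t\tau$ has at most $k$ $\er$-events. As $t'\in F$, it follows that $t'$ consists of $i\le k$ letters $\er_0$, so $t'\in L({\bf M})$. Since $t'\tau\in R(L)$, we cannot have $\tau=\er_c$ with $c\ge1$. If $\tau=\er_0$, then $i+1\le k$. Every other $\tau$ is defined at all states. In each case $t'\tau\in L({\bf M})$.

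Let $n\ge k+2$, and let $A$ be the set of vectors of $d$ nonnegative integers with sum $n-k-1$. Then $|A|=\Theta(n^{d-1})=\Theta(n^{m-3})$. In $h_V$, agents $1,\dots,k+1$ first execute $\er_0$. Then, for each $v\in V$, agent $1$ executes a block consisting of $v_c$ events $\ep_c$ for every $c$, followed by $\#$. To define $w_v$, assign colors to the remaining agents so that $v_c$ of them have color $c$. In $w_v$ each of these agents in turn executes $\eu_c\er_c$ for its color $c$, and finally $\eg^{(1)}$ occurs. Then $h_Vw_v\in L$. Let $x$ be its observation before the final event.

Suppose $v\in V$. In the block of $x$ for $v$, insert after each $\ep_c$ an event $\eu_c$ of a new agent of color $c$. This gives a string of $C_x$ with relabeling in $W$.

Conversely, let $s\in C_x$ and $R(s)\in W$. Each agent that executes $\er_c$ with $c\ge1$ has executed $\eu_c$, so $s$ has at least $v_c$ events labeled $\eu_c$. All unobservable events lie in a single block, say the one for $v'\in V$, and each $\eu_c$ follows its own $\ep_c$. So $v'_c\ge v_c$ for all $c$. The two sums are equal, whence $v=v'\in V$.

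Thus $x$ is clear if and only if $v\notin V$, and Lemmas~\ref{lem:guard} and~\ref{lem:nerode} apply.
\end{proof}

\begin{remark}
Theorems 2 and 7 of \cite{LKL} assert the two inclusions between the scalable and the monolithic behavior. Example~\ref{ex:poly} meets the hypotheses of both, yet it has no exact supervisors of bounded size. The two proofs read the relabeled supervisor differently. The safety proof needs its language to lie inside $L({\bf M})$, whereas the antimonotonicity step in the permissiveness proof lets it leave $L({\bf M})$. Under TE the difference has no effect on the plant, which is why Theorem~\ref{thm:main}(i) assumes TE.
\end{remark}

Finally we keep ROC and TE and drop LROC.

\begin{example}\label{ex:linear}
Let $T_o=\{\eo,\ep\}$ and $T_{uo}=\{\eu,\ee,\ec\}$. The template ${\bf H}$ generates the strings in which every $\ec$ is preceded by one of the subsequences $\eu\eo$ and $\ep\ee$. Five states suffice. The language $F$ consists of the strings in which no $\eu$ occurs after an $\eo$, and every $\ee$ is preceded by some $\eo$ and by no $\eu$.
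\end{example}

\begin{theorem}\label{thm:linear}
The system of Example~\ref{ex:linear} satisfies ROC, and TE with $k=1$. Every exact supervisor for $n$ agents has at least $2^n-1$ states.
\end{theorem}
\begin{proof}
Interleavings of strings of $L({\bf H})$ are in $L({\bf H})$, so $R(L)=L({\bf H})$ for $n\ge1$. For ROC, let $s\in L$ and $t'\in L({\bf H})$ with $P_R(R(s))=P_R(t')$. Assign the observable events of $t'$ to agents as in $P(s)$. If $t'$ contains $\ec$, choose a subsequence $\eu\eo$ or $\ep\ee$ before the first $\ec$, and give all unobservable events to the agent that owns its observable letter. Otherwise give them to any agent. The result is in $L$.

We apply Lemma~\ref{lem:nerode} with
\[
A=\{1,\dots,n\},\qquad h_V=\prod_{j\in V}\ep^{(j)},\qquad w_i=\eu^{(i)}\eo^{(i)}\ec^{(i)}.
\]
Clearly $h_Vw_i\in C$. Put $x=h_V\eo^{(i)}$.

Let $i\in V$. The string $h_V\eu^{(i)}\eo^{(i)}$ is in $C_x$, and its extension by $\ee^{(i)}$ is in $L\setminus E$. By \eqref{eq:gamma}, $\ee^{(i)}\notin\Gamma(x)$. So $s'=x\ee^{(i)}$ is in $C_x\setminus K$. Agent $i$ has executed $\ep$ and then $\ee$ in $s'$, so $s'\ec^{(i)}\in L\setminus K$. By \eqref{eq:gamma} again, $\ec^{(i)}\notin\Gamma(x)$, and $h_Vw_i\notin K$.

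Let $i\notin V$. Let $K'$ consist of the strings of $C$ that have no $\ee$-event and whose observation is a prefix of $x$. It is prefix-closed and contains $h_Vw_i$, so it suffices to verify \eqref{eq:ro}. Let $s\sigma\in K'$, $s'\in C$, $P(s')=P(s)$, and $s'\sigma\in L$.

If $P(s)\ne x$, then $s$ and $s'$ have no $\eo$-event and hence no $\ee$-event. So $R(\sigma)\in\{\eo,\ep,\eu\}$ and $s'\sigma\in K'$.

If $P(s)=x$, then $\sigma$ is unobservable and its label is neither $\eu$ nor $\ee$. Only agent $i$ has executed $\eo$ and $s$ has no $\ee$-event, so $\sigma=\ec^{(i)}$. As $i\notin V$, the condition $s'\sigma\in L$ forces $\eu^{(i)}$ to occur before $\eo^{(i)}$ in $s'$. Then $R(s')\in F$ excludes every $\ee$-event from $s'$, and again $s'\sigma\in K'$.
\end{proof}

\section{Conclusion}\label{concl}

We have bounded the memory of exact supervisors for agents without shared events under a fixed relabeled specification. None of ROC, LROC, and TE can be dropped from the constant bound, and their costs differ. Dropping LROC alone leads to linearly many bits, dropping TE alone to polynomially many, and dropping ROC to exponentially many. Without ROC, doubly exponentially many states may be needed merely to allow one event safely.

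Two gaps remain. The worst-case degree under ROC lies between $m-3$ and $m$, and the exponential bounds differ by a factor of order $\sqrt n$. Our upper bounds also do not cover events shared between groups, which \cite{LKL} allows.

\begin{thebibliography}{99}
\bibitem{CZW15} K. Cai, R. Zhang, and W. M. Wonham, Relative observability of discrete-event systems and its supremal sublanguages, \emph{IEEE Trans. Automat. Control} 60(3) (2015), 659--670.
\bibitem{LCL19} Y. Liu, K. Cai, and Z. Li, On scalable supervisory control of multi-agent discrete-event systems, \emph{Automatica} 108 (2019), 108460.
\bibitem{LKL} Y. Liu, J. Komenda, and Z. Li, Supervisory control of multi-agent discrete-event systems with partial observation, arXiv:2103.10877 (2021); \emph{IEEE Control Syst. Lett.} 6 (2022), 1867--1872. We refer to the statements and numbering of the arXiv version.
\bibitem{M26a} T. Masopust, Deciding relabeling observation consistency in multi-agent discrete-event systems, arXiv:2608.18866 (2026).
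\bibitem{M26b} T. Masopust, Complexity of local observation consistency in discrete-event systems, arXiv:2608.10111 (2026).
\bibitem{MY19} T. Masopust and X. Yin, Complexity of detectability, opacity and A-diagnosability for modular discrete event systems, \emph{Automatica} 101 (2019), 290--295; arXiv:1710.02877.
\bibitem{MS72} A. R. Meyer and L. J. Stockmeyer, The equivalence problem for regular expressions with squaring requires exponential space, \emph{Proc. 13th Symp. on Switching and Automata Theory} (1972), 125--129.
\bibitem{R07} J. Rintanen, Diagnosers and diagnosability of succinct transition systems, \emph{Proc. IJCAI} (2007).
\bibitem{RL06} K. Rohloff and S. Lafortune, The verification and control of interacting similar discrete-event systems, \emph{SIAM J. Control Optim.} 45(2) (2006), 634--667.
\bibitem{T89} J. N. Tsitsiklis, On the control of discrete-event dynamical systems, \emph{Math. Control Signals Systems} 2(2) (1989), 95--107.
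\end{thebibliography}

\end{document}
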